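# The Sparse Subspace Clustering Graph of Random Data Is Connected, Uniformly over All Dimensions and Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering (SSC) links each data point to the points used in its minimum $\ell_1$ representation. It recovers the clusters only if this graph is connected inside every subspace, which can fail from dimension four on. We settle the question for uniformly sampled data, assuming no relation between the dimension $d$ and the number $N>d$ of points. We show that (1) one vertex can be reached from all the others along directed edges, except with a probability that decays faster than any power of $N$, uniformly in $d$; (2) in the noiseless semi-random model, every guarantee against false connections is therefore a guarantee of exact clustering. The result includes sample sizes that are exponential or superexponential in a growing dimension, where the out-degree falls below $\log N$.

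## 1. Introduction

Many data sets lie near a union of linear subspaces. Examples are trajectories of moving objects and images of faces under varying light. A standard method for finding the subspaces is sparse subspace clustering [5]. It writes each point as a minimum $\ell_1$ combination of the others and partitions the graph of nonzero coefficients. For the components of this graph to be the true clusters, two things must happen. No edge may join different subspaces, and the points of each subspace must form a connected subgraph. The first property has a developed theory [5, 12, 13]. The second is known as the graph connectivity problem [9].

This paper solves the connectivity problem for points drawn uniformly from the unit sphere of each subspace, the standard model of that theory. Adding a point to the sample can delete edges, so the usual monotonicity arguments for random graphs do not apply. Moreover, the out-degree equals $d$ however large $N$ is. When $\log N$ exceeds $d$, some neighborhoods are far from typical, and a union bound over local events no longer suffices.

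### 1.1 Prior Works and Our Contributions

Nasihatkon and Hartley [9] proved connectivity for generic data in dimensions two and three, and gave a generic counterexample in higher dimension. Soltanolkotabi and Candès [12] bounded the probability of false connections in the semi-random model, without treating connectivity. Later guarantees of exact clustering change the algorithm. They add a nuclear norm penalty [15], merge components afterwards [14], or select neighbors by thresholding or greedily [6, 11]. Wang, Wang and Singh [14] point out that the arguments for the last two methods do not readily extend to SSC, even in the semi-random model. We know of no published connectivity guarantee for unmodified SSC in this model for any $d\ge4$.

Our main contributions are:

- We prove connectivity with failure probability at most $C_pN^{-p}$ for every $p$, where $C_p$ does not depend on $d$. The conclusion holds in a stronger, directed form.
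- We deduce exact clustering for any mixture of subspace dimensions and sampling densities.
- We give two arguments for merging components when local events cannot all be typical. One uses slowly branching random walks. The other uses convexity and a random rotation.

Several tools are adapted from other settings. Lemma 4.1 is a stopping set identity of the kind studied by Zuyev [16], and its application to two clusters follows Aizenman, Kesten and Newman [1]. Penrose [17] compared high-dimensional continuum percolation with branching random walks. Lemma 7.1 is analogous to results on sinks of balanced random environments [2, 3]. Lemma 7.2 uses positive quadrature in the manner of Mhaskar, Narcowich and Ward [8].

**Organization.** Section 2 describes the model and Section 3 states the results. Section 4 develops the common tools. Sections 5, 6 and 7 treat small, intermediate and large samples.

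**Notations.** Signs of data points play no role. We write $\mathcal S$ for the unit sphere of $\mathbb R^d$ with $x$ and $-x$ identified, and $\mu$ for its uniform probability measure. Distance on $\mathcal S$ is $\angle(x,y)=\arccos|\langle x,y\rangle|$, and $B(x,\theta)$ is a ball. A rotation about $x$ is an orthogonal map fixing $x$.

The letters $c,C$ denote positive absolute constants. Asymptotic statements refer to $N\to\infty$ and are uniform over the values of $d$ under discussion. A probability is *negligible* if it is $N^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible.

## 2. Problem Setup

We use the semi-random model of [12].

1. **(Subspaces)** $V_1,\dots,V_L$ are fixed subspaces of a Euclidean space, of dimensions $d_i\ge2$.
2. **(Sampling)** The data set $X$ contains $N_i>d_i$ uniform points of the unit sphere of each $V_i$. All points are independent.

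For each $x\in X$, SSC solves the following problem with the dictionary $Y=X\setminus\{x\}$:
$$\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad x=\sum_{y\in Y}\alpha_y\,y.\tag{1}$$
The *SSC graph* has a directed edge $x\to y$ whenever $\alpha_y\neq0$. Its components are taken with directions ignored. A *false connection* is an edge between different clusters, for some choice of minimizers.

The *closure* $F(x)$ is the set of points reachable from $x$ by directed paths, including $x$. A *root* is a point that belongs to every closure. A graph with a root is connected.

## 3. Main Results

**Theorem 3.1.** *For every $p>0$ there is a constant $C_p$ with the following property. For all $d\ge2$ and all $N>d$, the SSC graph of $N$ independent uniform unit vectors in $\mathbb R^d$ has a root with probability at least $1-C_pN^{-p}$.*

*Proof of Theorem 3.1.* It suffices to show that any two closures intersect. Indeed, if $F(x)$ is minimal under inclusion, each of its points reaches $x$, so $x$ is then a root.

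For $d=2$, each point is linked to its two neighbors on the circle $\mathcal S$. Every closure has at least $d+1$ points (Section 4.1), which settles $N\le2d+1$. By enlarging $C_p$ we may assume that $N$ is large.

Replace the sample by a Poisson process of intensity $N\mu$. Propositions 1, 2 and 3 show that w.o.p. any two closures intersect, in the respective ranges
$$2d\le N\le e^{\log^3d},\qquad e^{\log^3d}\le N\le d^{10^4d},\qquad N\ge d^{10^4d}.$$
The process has exactly $N$ points with probability at least $1/(3\sqrt N)$. The failure probability remains negligible after conditioning on this event. ∎

**Theorem 3.2.** *In the semi-random model, let $\mathcal A$ be the event that there is no false connection.*

1. *The components of the SSC graph are exactly the $L$ clusters with probability at least $\mathbb P(\mathcal A)-C_p\sum_iN_i^{-p}$.*
2. *Let $\theta_i$ be the smallest angle between $V_i$ and another subspace, and let $m_i=N_i(\sin\theta_i)^{d_i-1}/d_i$. If $m_i\ge3d_i/2$ for all $i$, then $\mathbb P(\mathcal A)\ge1-3\sum_iN_i^{3/2}e^{-m_i/16}$.*

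*Proof of Theorem 3.2.* On $\mathcal A$, every minimizer of (1) also solves the problem restricted to its own cluster. The restricted solution is almost surely unique. Thus the graph is the disjoint union of the graphs of the clusters, and Theorem 3.1 gives part 1.

For part 2 we use the dual certificate argument of [12], in the language of Section 4. Apply Lemma 4.1(a) inside $V_i$ and condition on the number of points. By (3), all caps have radius below $\theta_i$, except with probability $3N_i^{3/2}e^{-m_i/16}$. Each dual solution $\nu\in V_i$ then satisfies $|\langle\nu,y\rangle|\le|\nu|\cos\theta_i<1$ for all $y$ in other clusters. Complementary slackness excludes false connections. ∎

**Remark 1.** Part 1 can be combined with the bounds on $\mathbb P(\mathcal A)$ in [12], which allow intersecting subspaces. Part 2 allows any fixed positive angle, at the price of a sample that is exponential in the dimension. Connectivity at such sample sizes is the subject of Section 6.

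**Remark 2.** The constants $C_p$ produced by the proof are very large. Theorem 3.1 is a uniform asymptotic statement and is not meant as a numerical bound.

## 4. Preliminaries

From now on $X$ is a Poisson process on $\mathcal S$ of intensity $\lambda=N\mu$. We call $\lambda(E)$ the *mass* of $E$. We use the Mecke formula [7, Chapter 4] freely. In particular, suppose that a property of one or two points fails with negligible probability when those points are added to $X$. Then w.o.p. it holds for all points, or all pairs, of $X$.

If $\xi$ is uniform on the unit sphere of $\mathbb R^k$ and $e$ is a unit vector, then
$$\mathbb E\exp(\theta\langle e,\xi\rangle)\le\exp(\theta^2/2k),\qquad\mathbb P(|\langle e,\xi\rangle|\ge v)\le2\exp(-kv^2/2).\tag{2}$$
Let $m(t)=\mu\{y:|\langle x,y\rangle|\ge t\}$, which is proportional to $\int_t^1(1-v^2)^{(d-3)/2}dv$. Integration by parts gives the usual bounds
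$$\frac{(d-1)t}{1-t^2}\le-\frac{m'(t)}{m(t)}\le\frac{(d-1)t+1/t}{1-t^2},\qquad\frac1d\le\frac{m(t)}{(1-t^2)^{(d-1)/2}}\le1.\tag{3}$$
For $d\ge3$ the function $m$ is log-concave. Standard facts on spherical harmonics can be found in [4]. We write $P_j$ for the Gegenbauer polynomial of degree $j$ in dimension $d$, with $P_j(1)=1$.

### 4.1 Caps

Let $x$ and the dictionary $Y$ be in general position, as random points almost surely are. If $|Y|\ge d$, the ray through $x$ leaves $\operatorname{conv}(\pm Y)$ through the interior of a simplicial facet. Hence (1) has a unique solution, whose support $S$ has $d$ elements. We call $S$ the *basis* of $x$.

The dual problem maximizes $\langle\nu,x\rangle$ subject to $|\langle\nu,y\rangle|\le1$ on $Y$. Its unique solution is determined by $\langle\nu,y\rangle=\operatorname{sign}\alpha_y$ on $S$. The *cap* of $x$ is the open ball
$$K=\{y\in\mathcal S:|\langle\nu,y\rangle|>1\}.$$
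It contains $x$ and has $S$ on its boundary. The same formulas associate a cap with $x$ and any set of $d$ points. Linear programming duality gives two rules:

- **(C1)** A set of $d$ dictionary points is the basis if and only if its cap contains no other dictionary point.
- **(C2)** A point added to the dictionary enters the basis if and only if it lies in the current cap.

If $|Y|<d$, we put $S=Y$ and $K=\mathcal S$.

Write $\nu=(x+w)/\tau$, where $w\perp x$ and $\tau=1/\|\alpha\|_1$. The cosine of the radius of $K$ is $h=\tau/\sqrt{1+|w|^2}$. Write a point as $y=tx+s\xi$, with $t,s\ge0$ and a unit vector $\xi\perp x$. Then
$$y\in K\iff|t+s\langle w,\xi\rangle|>\tau.\tag{4}$$
By weak duality, if $w'\perp x$ and $|t+s\langle w',\xi\rangle|\le\tau'$ for every dictionary point, then $\tau\le\tau'$.

### 4.2 Exploration

Add a fixed generic finite set $Z$ to $X$. Fix starting points $Z_0\subset Z$ and a measurable set $\Sigma\supset Z_0$. Let $F$ consist of the points reachable from $Z_0$ by directed paths in which all vertices, except possibly the last, lie in $\Sigma$. Let $U$ be the union of the caps of the points of $F\cap\Sigma$, and put $F'=F\setminus Z$.

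**Lemma 4.1.** *Given $F$, the set $X\setminus F$ is a Poisson process of intensity $\lambda$ on the complement of $U$. For every fixed set $E$:*

- *(a) the cap of a point of $Z$ has mass at least $v$ with probability at most $e^{-v/16}$, for $v\ge3d/2$;*
- *(b) w.o.p., $\big||F'|-\lambda(U)\big|\le N^{0.6}$;*
- *(c) w.o.p., $\lambda(U)\le2|F'|+\log^2N$;*
- *(d) w.o.p., $|F'\cap E|\le2\lambda(U\cap E)+\log^2N$.*

*Proof of Lemma 4.1.* Call a finite set $A$ complete if the exploration, run on $A\cup Z$, finds all of $A$. Let $U_A$ be the resulting union of caps. By (C1), $F'=A$ if and only if $A\subset X$, the set $A$ is complete, and $X\setminus A$ misses $U_A$.

The multivariate Mecke formula now gives the first assertion. It also shows that on sets of size $k$, the law of $F'$ is
$$\mathbf 1\{A\text{ complete}\}\,e^{-\lambda(U_A)}\,\lambda^{\otimes k}(dA)/k!.$$
The same formula holds for the intensity $\phi\lambda$, where $\phi$ is bounded and positive. That law also has total probability one, so
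$$\mathbb E\Big[\prod_{y\in F'}\phi(y)\,\exp\Big(-\int_U(\phi-1)\,d\lambda\Big)\Big]=1.\tag{5}$$
Each bound follows from (5) and Markov's inequality.

For (a), let $\Sigma=Z_0$ be the given point and take $\phi=2/3$. Then $\mathbb Ee^{\lambda(U)/3}\le(3/2)^d$. For (b), take $\phi=e^\theta$ with $\theta=\pm N^{-1/2}$. Since $\lambda(U)\le N$, this gives $\mathbb Ee^{\theta(|F'|-\lambda(U))}\le e$. For (c) take $\phi=1/2$, and for (d) take $\phi=1+\mathbf 1_E$. ∎

For a set $A$ of data points, $U(A)$ will denote the union of their caps.

## 5. Connectivity Analysis for Small Samples

In this range each cap contains slightly more than half of a ball centered at its point. These balls are nearly pairwise independent as events.

**Proposition 1.** *If $2d\le N\le e^{\log^3d}$, then w.o.p. every closure contains more than half of $X$.*

*Proof of Proposition 1.* Let $\kappa=\log^2d/\sqrt d$, and define $t_1$ by $Nm(t_1)=d^{1/4}$. The following statements hold w.o.p.:

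- $|X|\le N+N^{0.6}$, and distinct points satisfy $|\langle x,y\rangle|\le\kappa$;
- each $x$ has at most $2d^{1/4}$ other points $y$ with $|\langle x,y\rangle|\ge t_1$;
- each cap has mass at most $3d/2\le3N/4$, and hence has $h\ge c/\sqrt d$;
- Lemma 4.1(b) and (c) hold for every closure.

Fix $x\in X$. The inner product of the constraint in (1) with $y$ gives $|\alpha_y|\le\kappa+\kappa\|\alpha\|_1\le2\kappa\|\alpha\|_1$. Its inner product with $x$ then gives
$$\tau\le\min\{\kappa,\ t_1+4d^{1/4}\kappa^2\},\qquad|w|\le\tau/h\le C\log^2d.$$
Let $E_x=\{y:|\langle x,y\rangle|\ge t_1+d^{-0.51}\}$ and $q=\mu(E_x)$. By (4), a point of $E_x$ is in the cap $K_x$ whenever $\langle w,\xi\rangle>-\frac12d^{-0.51}$. Therefore
$$\mu(K_x\cap E_x)\ge(\tfrac12+d^{-0.02})\,q.$$

Suppose $|\langle x,x'\rangle|\le\kappa$ and $y$ is a uniform unit vector. Two orthonormal coordinates of $y$ have density $\frac{d-2}{2\pi}(1-|z|^2)^{(d-4)/2}$. So on $[-\log^2d,\log^2d]^2$, the density of $\sqrt d(\langle x,y\rangle,\langle x',y\rangle)$ is $1+O(d^{-0.4})$ times the standard Gaussian density. By (2), the probability outside this square is $o(q^2/d)$. Since $\sqrt d\,t_1=O(\log^{3/2}d)$, we obtain
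$$Nq\sim d^{1/4},\qquad\mu(E_x\cap E_{x'})\le(1+O(d^{-0.4}))q^2.$$

Let $A$ be a closure of size $a>d$, let $U=U(A)$, and put $g=(aq)^{-1}\sum_{x\in A}\mathbf 1_{E_x}$. Then
$$\int g\,d\mu=1,\qquad\int_Ug\,d\mu\ge\tfrac12+d^{-0.02},\qquad\|g-1\|_2^2\le\frac1{aq}+O(d^{-0.4}).$$
Cauchy–Schwarz gives $\mu(U)\ge\min(aq,1)/12$, while Lemma 4.1(c) gives $N\mu(U)\le3a$. Since $Nq\to\infty$, these bounds force $a\ge N/36$.

It follows that $\|g-1\|_2=O(d^{-1/8})$, so $\mu(U)\ge\frac12+\frac12d^{-0.02}$. Lemma 4.1(b) now yields $a>|X|/2$. ∎

## 6. Connectivity Analysis for Intermediate Samples

Throughout this section, $\log^3d\le\log N\le10^4d\log d$. We first show that the nearest neighbors of a point almost always belong to its basis. The graph therefore contains long paths that behave like isotropic random walks. Two slowly branching trees of such paths meet by a birthday argument. Finally, the bases of any two points provide about $d/2$ attempts at such a meeting, which is enough for a union bound over all pairs.

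### 6.1 Local Geometry

Put $\beta=\sqrt{\log d}$. We call a quantity *small* if it is at most $e^{-c\beta^3}$, and *tiny* if it is at most $e^{-c\beta^5}$. Define $t_0$ by $Nm(t_0)=d$, and let
$$s_0=\sqrt{1-t_0^2},\qquad\Lambda=dt_0^2,\qquad\sigma=t_0s_0^2/\Lambda.$$
By (3), $d/N\le s_0^{d-1}\le d^2/N$. Hence
$$s_0,\sigma\ge d^{-C},\qquad\Lambda\ge c\min(d,\log N)\ge c\beta^6,\qquad\log N\le C\Lambda\beta^2.\tag{6}$$

The *depth* of $y$ from $x$ is the symmetric quantity $u(x,y)=(|\langle x,y\rangle|-t_0)/\sigma$. Deeper points are closer. Let $B_u(x)$ be the ball of points of depth at least $u$.

For $|u|\le\beta^5$ we have $\sigma u=o(t_0s_0^2)$, so a point of depth $u$ has $t\sim t_0$ and $s\sim s_0$. From (3) and log-concavity,
$$\lambda(B_u(x))=de^{-(1+o(1))u}\quad(|u|\le\beta^5),\qquad\lambda(B_{-u}(x))\le de^{2u}\quad(u\ge0).\tag{7}$$
Put $D(x)=B_{-10\beta^3}(x)$ and $\Delta=\lambda(D(x))=e^{(10+o(1))\beta^3}$. A small quantity stays small when multiplied by $d^{C}$. A tiny quantity stays tiny when multiplied by $\Delta^{C}$. Every fixed negative power of $N$ is tiny.

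**Lemma 6.1.** *Let $y$ and $z$ have depth at most $\beta^5$ from $x$. A uniform rotation about $x$ moves $y$ into $B_{-\beta^5}(z)$ with probability at most $2e^{-\Lambda/20}$. Consequently, $\lambda(D(x)\cap D(z))$ is tiny.*

*Proof of Lemma 6.1.* Let $t_\pm=t_0\pm\sigma\beta^5$ and $\gamma=\langle\xi_y,\xi_z\rangle$. Then
$$|\langle y,z\rangle|\le t_yt_z+s_ys_z|\gamma|\le1-(1-t_+^2)(1-|\gamma|).$$
This can reach $t_-$ only if $|\gamma|\ge(t_--t_+^2)/(1-t_+^2)\ge t_0/3$. Now apply (2). The mass of the intersection is at most $\lambda(B_{\beta^5}(x))+2\Delta e^{-\Lambda/20}$. ∎

**Lemma 6.2.** *Let $k_0=\lceil\Lambda\beta^{-5/2}\rceil$. W.o.p., the following hold for all $o,o'\in\mathcal S$ and all $Y\subset\mathcal S$ with $|Y|\le k_0$.*

1. *The ball $B_{\beta^3}(o)$ contains at most $d/20$ points of $X$.*
2. *Let $Y^*$ be the part of $Y\cup\big(X\cap(D(o)\cup D(o'))\big)$ outside $B_{\beta^3}(o)$. At most $d/20$ points $z\in(X\cap D(o))\setminus B_{\beta^3}(o)$ have a point of $Y^*\setminus\{z\}$ in $D(z)$.*

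*Proof of Lemma 6.2.* Round $o$, $o'$ and the points of $Y$ to a $\sigma$-net, which has size $e^{O(d\beta^2)}$. Depths change by at most one, which affects none of the following estimates.

For fixed $o$, part 1 fails with probability at most $\lambda(B_{\beta^3-1}(o))^{d/20}\le e^{-cd\beta^3}$. This survives the union bound.

For part 2, fix $o,o'$ and $Y$. Except with probability $e^{-\Delta^2}$, the two balls contain at most $\Delta^2$ points. Condition on their number and reveal them one at a time.

Call a point $z\in D(o)\setminus B_{\beta^3}(o)$ marked if $D(z)$ contains a point of $Y$, or an earlier point, lying outside $B_{\beta^3}(o)$. By Lemma 6.1, each new point is marked with conditional probability at most $4\Delta^2e^{-\Lambda/20}$. So more than $d/40$ points are marked with probability at most $(4\Delta^4e^{-\Lambda/20})^{d/40}\le e^{-cd\Lambda}$.

The same bound holds for the reverse order, and every point counted in part 2 is marked in one of the two orders. There are only $e^{O(k_0d\beta^2)}=e^{o(d\Lambda)}$ choices of net points. ∎

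### 6.2 Probes

For $w\perp x$ and $y=tx+s\xi$, put $\zeta_w(y)=s\langle w,\xi\rangle/\sigma$ and $\mathsf v(w)=t_0|w|^2/\sigma$. At depth $u$ we have $s^2\le s_0^2(1+2|u|/d)$. So if the direction of $\xi$ or of $w$ is uniform and independent of the other, (2) gives
$$\mathbb P(|\zeta_w(y)|\ge v)\le2\exp\Big(-\frac{v^2}{3\,\mathsf v(w)(1+2|u|/d)}\Big).\tag{8}$$
The bound also holds if the direction of $w$ is uniform in a subspace of dimension $d-2$.

Fix a location $x$ and another point $x^-$, called its *parent*. A cap of $x$ is *central* if
$$t_0-\sigma\le h\le\tau\le t_0+2\beta\sigma\tag{9}$$
and, in case $x^-\in D(x)$, also $|\zeta_w(x^-)|\le2\beta^3$. Since $|w|^2=\tau^2/h^2-1$, condition (9) implies $\mathsf v(w)\le5\beta$.

A *probe* at $x$ uses its own Poisson process $\Pi$ of intensity $\lambda$. It computes the basis and cap of $x$ in the dictionary $(\Pi\cup\{x^-\})\cap D(x)$. Let $K$ be this cap if it is central and $u(x,x^-)\le\beta^3$. Otherwise let $K=\emptyset$. The *region* and the *points* of the probe are
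$$R=D(x)\cup K,\qquad Q=\Pi\cap R.$$
The probe is *good* if $K\ne\emptyset$, $Q\subset D(x)\setminus B_{\beta^3}(x)$, $|Q|\le3\Delta$, and the two points of $\Pi$ nearest to $x$ belong to the basis.

**Lemma 6.3.**

1. *For a central cap $K$, the mass of $K\setminus D(x)$ is tiny and the mass of $B_{\beta^2/2}(x)\setminus K$ is small.*
2. *Each fixed $y\notin D(x)$ lies in $R$ with tiny probability.*
3. *If $u(x,x^-)\le\beta^3$, the probe is good except with small probability.*

*Proof of Lemma 6.3.* *Part 1.* By (4), a point of depth $u<0$ can lie in $K$ only if $|\zeta_w|\ge|u|-1$. By (7) and (8), the first mass is at most
$$\sum_{k\ge10\beta^3-1}2de^{2k+2}\exp\big(-ck\min(k,d)/\beta\big),$$
which is tiny. A point of depth $u\ge\beta^2/2$ can miss $K$ only if $|\zeta_w|\ge u-2\beta$. This has probability at most $2e^{-c\beta^3}$, and such points have total mass at most $d$.

*Part 2.* If $x^-\notin D(x)$, the direction of $w$ is uniform and (8) applies directly. Otherwise, split $w$ into its component along the direction $\xi$ of $x^-$ and the orthogonal component.

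Let $y$ have depth $u\le-10\beta^3$. For a central cap, the first component contributes at most $3\beta^3\sqrt{1+2|u|/d}\le|u|/2$ to $|\zeta_w(y)|$. The second has uniform direction in the orthogonal complement of $x$ and $x^-$. By (8), it contributes $|u|/2-1$ or more with tiny probability.

*Part 3.* We treat the case $x^-\in D(x)$; in the other case, omit $x^-$ throughout. Let $K^0$ and $K^1$ be the caps for the full dictionaries $\Pi$ and $\Pi\cup\{x^-\}$. All assertions below hold except with small probability. Lemma 4.1(a) with $v=3d/2$, together with (7), gives $h\ge t_0-\sigma$ for both caps.

To bound $\tau$, let $J=\{x^-\}\cup(\Pi\cap B_\beta(x))$. By (7), $|J|\le de^{-\beta/2}$ and all depths in $J$ are at most $\beta^3$. By (2),
$$\Big|\Big\langle\xi_y,\sum_{z\in J\setminus\{y\}}\xi_z\Big\rangle\Big|\le\frac14\qquad(y\in J).$$
Put $w'=-2\beta^3(\sigma/s_0)\sum_{y\in J}\xi_y$. On $J$ we have $\zeta_{w'}\in[-3\beta^3,-\beta^3]$, and therefore $0\le t+\sigma\zeta_{w'}\le t_0$. Also $\mathsf v(w')\le5\beta^6|J|/d\le e^{-\beta/3}$.

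The points of $\Pi$ outside $J$ are independent of $w'$. The expected number of them with $|t+\sigma\zeta_{w'}|>t_0+2\beta\sigma$ is at most
$$\sum_{k\ge0}2de^{2k+2}\exp\big(-ce^{\beta/3}(\beta+k)\big),$$
which is small. Weak duality now gives (9) for both caps.

By (8), the vector $w$ of $K^0$ satisfies $|\zeta_w(x^-)|\le\beta^3$. If $x^-\notin K^0$, then $K^1=K^0$ is central. If $x^-\in K^0$, then $u(x,x^-)\ge-\beta^3-1$, and the violated dual constraint is $\langle\nu,x^-\rangle\le1$. This constraint is tight at the new optimum. So for $K^1$ we have $|\zeta_w(x^-)|=|\tau-t|/\sigma\le2\beta^3$, and again $K^1$ is central.

By (C2) and the Mecke formula, the expected number of basis points outside $D(x)$ is $\mathbb E\lambda(K^1\setminus D(x))$. The expected number of non-basis points of $\Pi$ in $B_{\beta^2/2}(x)$ is $\mathbb E\lambda(B_{\beta^2/2}(x)\setminus K^1)$. Both are small, by part 1 when $K^1$ is central and by the tail bound of Lemma 4.1(a) when it is not.

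When neither kind of point occurs, (C1) gives $K=K^1$ and $Q\subset D(x)$. Finally, by (7), $\Pi$ has at least two points in $B_{\beta^2/2}(x)$, none in $B_{\beta^3}(x)$, and at most $3\Delta$ in $D(x)$. ∎

### 6.3 Trees of Probes

The *first* and *second step* of a probe are the nearest and second nearest points of $\Pi$ to $x$. If $\Pi$ has fewer than two points, use uniform points instead. The law of either step does not depend on the parent and is invariant under rotations about $x$. Its density with respect to $\mu$ is at most $2N$.

**Lemma 6.4.** *There is an integer $T\le d^{C}$ such that, after any $T$ or more successive steps, the density of the location is within $N^{-10}$ of one.*

*Proof of Lemma 6.4.* A step of random length $\theta$ multiplies harmonics of degree $j$ by $\mathbb EP_j(\cos\theta)$. Only even degrees occur on $\mathcal S$. Laplace's formula states that $P_j(\cos\theta)=\mathbb E(\cos\theta+i\gamma\sin\theta)^j$, where $\gamma$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence $|P_j(\cos\theta)|\le1-\frac12\sin^2\theta$ for $j\ge2$.

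With probability at least $1/2$, a step has $\sin^2\theta\ge s_0^2/2$. So each step contracts mean-zero functions in $L^2$ by the factor $1-s_0^2/8$. Cauchy–Schwarz on the first and last step bounds the uniform error by $2N(1-s_0^2/8)^{T-2}$. The claim follows from (6). ∎

Our tree begins with a path of $3T$ nodes, called the *stem*. Below it is the *crown*, a binary tree of height $\lceil\frac23\log_2N\rceil$ in which each edge is replaced by a path of $3T$ edges. The tree has $n_0\in[N^{2/3},2N^{2/3}]$ leaves and at most $N^{3/4}$ nodes. Each *branch*, from the first node to a leaf, has at most $d^{C}$ nodes.

The first node is located at a given *seed* $z$, whose given parent has depth at most $\beta^3$ from $z$. At each node $a$, run a probe with an independent process $\Pi_a$. Denote its location, cap, region and points by $x_a,K_a,R_a,Q_a$. The child of $a$ is located at the first step, and a second child, if there is one, at the second step. Their parent point is $x_a$. Nodes are ordered breadth first.

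An *obstacle* for $z$ is a fixed pair $(Y,\mathcal R)$ with these properties:

- $Y$ consists of at most $\Delta^2$ points outside $D(z)$. It includes the parent of $z$ if that point is outside $D(z)$.
- Up to tiny mass, $\mathcal R$ is covered by at most $\Delta^2$ balls $D(o)$ with $u(z,o)\le\beta^3$.

A subtree containing the first node is *clean* for this obstacle if each of its nodes $a$ satisfies the following, with "earlier" referring to the subtree:

- the probe is good;
- $Q_a$ misses $\mathcal R$, all earlier regions, and all $D(y)$ with $y\in Y$;
- $R_a$ contains no point of $Y$, and no earlier point or location other than $x_a$ and its parent.

Here the parent of $z$ counts as an earlier point.

**Lemma 6.5.** *A fixed subtree that contains the first node and has at most $d^{C}$ nodes is clean except with small probability.*

*Proof of Lemma 6.5.* Run the probes in order. Call a point known if it belongs to $Y$, is $z$ or its parent, or is a point of a probe already run. We maintain two properties for every node $a$ that has been located but not yet probed:

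- $D(x_a)$ contains no known point except $x_a$ and possibly its parent;
- the parent, and all the centers $o$ of the obstacle, have depth at most $\beta^3$ from $x_a$.

Both hold initially. While the probes are good, there are at most $2\Delta^2$ known points.

Now probe $a$. By Lemma 6.3, except with small probability, the probe is good and $K_a\setminus D(x_a)$ contains no known point. Consider the union of $\mathcal R$, the earlier regions, the balls $D(o)$, and the balls $D(y)$ for known $y\ne x_a$. By Lemmas 6.1 and 6.3(1), its intersection with $D(x_a)$ has tiny mass. So $\Pi_a$ misses this intersection except with tiny probability.

Lemma 6.1 and (7) also show that the expected number of pairs of distinct points $y,y'\in\Pi_a\cap D(x_a)$ with $y'\in D(y)$ is tiny. Outside these exceptional events, $a$ satisfies the cleanliness conditions and the two properties persist. Sum over the nodes. ∎

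Two probes *meet* if a point of one lies in the region of the other. Let $a$ be a crown node, and condition on all probes outside the subtree of its $(T+1)$-th ancestor. By Lemma 6.4, the law of $(R_a,Q_a)$ is then at most twice a rotation-invariant law. Every region has mass at most $2\Delta$, and $\mathbb E|Q_a|\le2\Delta$. So for a probe $b$ that is fixed or included in the conditioning,
$$\mathbb P(a\text{ meets }b)\le C\Delta(\Delta+|Q_b|)/N.\tag{10}$$

An *attempt* consists of two independent trees, each with its own obstacle. We discard the probes at the leaves of the first tree, keeping their locations. A *contact* is a pair of leaves $(v_1,v_2)$, one from each tree, with $x_{v_1}\in B_{\beta^2/2}(x_{v_2})$. Put
$$\pi_0=\mu(B_{\beta^2/2}(x))\ge1/N,\qquad M=n_0^2\pi_0\ge N^{1/3}.$$
A contact is *usable* if:

- **(U1)** each of its two branches is clean, and no crown node on a branch meets an earlier node of the same tree lying off that branch;
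- **(U2)** no crown node on either branch meets a node of the other tree, apart from the incidence $x_{v_1}\in R_{v_2}$;
- **(U3)** $x_{v_1}\in K_{v_2}$.

**Lemma 6.6.** *Each of the following holds except with small probability.*

1. *There are at least $M/4$ usable contacts.*
2. *Fix at most $2N^{3/4}$ other probes, each with at most $3\Delta$ points. Fewer than $M/(4d)$ contacts have a crown node on their branches that meets one of these probes.*

*Proof of Lemma 6.6.* By Lemma 6.4, the leaf locations are within total variation distance $N^{-9}$ of independent uniform points. For such points the contact events are pairwise independent. Chebyshev's inequality gives at least $M/2$ contacts, except with tiny probability.

By Markov's inequality, it now suffices to prove the following for each fixed pair of leaves. The probability that the pair is a contact and has one of the stated defects is at most $\pi_0$ times a small quantity.

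First consider a defect involving only one of the two trees. The leaf of the other tree is independent and has density at most $2$, which supplies a factor $2\pi_0$. For part 2, it remains to sum (10). For (U1), apply Lemma 6.5 to the subtree of nodes within tree distance $T+1$ of the branch. Every other node that is earlier than a crown node $a$ of the branch lies outside the subtree of the $(T+1)$-th ancestor of $a$. So (10) handles these nodes.

For (U2), call the last $T+1$ nodes of each branch its *tip*. Suppose the two meeting nodes do not both belong to the tips. Then one leaf has conditional density at most $2$, given the two nodes and the other leaf. Summing (10) bounds the total contribution by $\pi_0d^{C}\Delta^2N^{-1/4}$.

It remains to compare the two tips. Their joint law is at most four times that of two independent rotation-invariant tips. Work under the latter law and condition on the contact. Fix either tip, with leaf location $x$, and fix the shape of the other. The other leaf location $x'$ is uniform on $B_{\beta^2/2}(x)$, and its tip is uniformly rotated about $x'$. In particular, each point of this moving tip falls in a set $E$ with probability at most $\mu(E)/\pi_0\le\lambda(E)$.

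Having dealt with (U1), we may restrict to shapes with two properties. All retained probes are good, and all points and locations other than the leaf have depth at most $\beta^3$ from the leaf.

Except with tiny probability, all locations of the fixed tip have depth at most $\beta^5$ from $x'$. By Lemmas 6.1 and 6.3(1), a moving point $y\ne x'$ then lies in a given region of the fixed tip with tiny probability. The point $x'$ itself lies in a non-leaf region $R_a$ with probability at most $\lambda(D(x)\cap R_a)$, which is also tiny. Sum over points and regions, and exchange the roles of the tips. This proves the bound for (U2).

Finally, given a good probe at $v_2$, (U3) fails with probability at most $\lambda(B_{\beta^2/2}(x_{v_2})\setminus K_{v_2})$. This is small by Lemma 6.3(1). ∎

### 6.4 Merging Two Closures

**Proposition 2.** *If $e^{\log^3d}\le N\le d^{10^4d}$, then w.o.p. any two closures intersect.*

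*Proof of Proposition 2.* Add two points $x,x'$ to the process. It suffices to show that the following event is negligible: $F(x)$ and $F(x')$ are disjoint, and the enlarged configuration satisfies the conclusions of Lemma 6.2.

*Step 1: choosing seeds.* Reveal the bases $S,S'$ and caps $K,K'$ of the two points. Call $x$, $x'$ and the points of $S\cup S'$ the initial points. We may assume that $\{x\}\cup S$ and $\{x'\}\cup S'$ are disjoint and, by Lemma 4.1(a), that both caps have mass at most $d^2$.

Let $o$ be the center of $K$. Its boundary carries $d$ points, so Lemma 6.2(1) gives $B_{\beta^3}(o)\subset K$. Also $\overline K\subset D(o)$. The same holds for $K'$.

By Lemma 6.2, at least $0.9d$ points $z\in S$ have $u(z,x)\le\beta^3$ and have no initial point in $D(z)$ other than $z$ and possibly $x$. The same holds for $S'$ and $x'$. Condition on bases and caps with these properties. Choose $k=\lfloor d/2\rfloor$ such seeds from each basis and pair them.

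Run $k$ independent attempts from these pairs, with parents $x$ and $x'$. The obstacle for a seed $z$ consists of the initial points outside $D(z)$ and the region $K\cup K'$. W.o.p., every probe has at most $3\Delta$ points.

*Step 2: building the process.* An *intruder* is a point of a stem probe that lies in $D(z')$, for a seed $z'$ other than that of its own tree. We *use* probes in the following order. First take each stem, stopping after the first probe that is not good or has an intruder. Then take the retained crown probes, one tree at a time, in breadth-first order.

For each used probe $a$, let $X$ agree with $\Pi_a$ on the part of $R_a$ outside $K\cup K'$ and the previously used regions. Fill the remainder independently. At each probe we first reveal the new part of $D(x_a)$, and then a region determined by $\Pi_a\cap D(x_a)$ and the past. So the result is a Poisson process off $K\cup K'$. By Lemma 4.1, this is the correct conditional law.

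*Step 3: counting intruders.* The stopping rule ensures that the location of a used stem probe is outside $D(z')$ for every other seed $z'$. By Lemmas 6.1 and 6.3(1), its region meets these balls in tiny mass. Hence the number of intruders among used probes is dominated by a Poisson variable of tiny mean. It exceeds $k_0$ with probability at most $e^{-ck_0\beta^5}$, which is negligible by (6).

Call a seed $z$ *spoiled* if $D(z)$ contains an intruder that comes from a used probe of another stem and lies outside $K\cup K'$. By Lemma 6.2(2), at most $d/20$ seeds in each basis are spoiled. So at least $d/3$ attempts have two unspoiled seeds.

*Step 4: finding a successful attempt.* Let $E_{ij}$ be the event that all probes of attempt $j$ have at most $3\Delta$ points and at least one of the following happens.

- We have $j=i$, and Lemma 6.6(1) fails for attempt $i$.
- We have $j\ne i$, and Lemma 6.6(2) fails for attempt $i$ against the probes of attempt $j$.
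- A stem of attempt $i$, with seed $z$, is not clean after its obstacle is enlarged by a different stem of attempt $j$. The enlargement adds the regions of the used probes of that stem, and their points outside $D(z)$.

By Step 3, the enlargement is a valid obstacle. Lemmas 6.5 and 6.6 give a small $q$ such that $\mathbb P(E_{ii})\le q$, and $\mathbb P(E_{ij}\mid\text{attempt }j)\le q$ for $j\ne i$.

Suppose that each of $d/3$ indices $i$ has an event $E_{i,j(i)}$. Delete one index from every cycle of length at least two of the map $i\mapsto j(i)$. At least $d/6$ indices remain. The attempts can be exposed in an order in which $j(i)$ comes no later than $i$, for each remaining $i$. So the total probability is at most
$$(k+1)^kq^{d/6}\le e^{-cd\beta^3},$$
which is negligible. We may therefore assume that some attempt $i$ has unspoiled seeds and that no $E_{ij}$ occurs for it.

*Step 5: reading off paths.* Both stems of attempt $i$ are clean, so they are used in full. Each of the fewer than $d$ other attempts affects fewer than $M/(4d)$ of its contacts. Hence some usable contact $(v_1,v_2)$ is unaffected.

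Let $a\ne v_1$ be a node on either branch of this contact. Its points miss $K\cup K'$ and all previously used regions, so $Q_a\subset X$. The only other data points in $R_a$ are $x_a$, possibly its parent, and $x_{v_1}$ in the case $a=v_2$.

For $a\ne v_2$, rule (C1) shows that the basis found by the probe is the true basis of $x_a$. So both branches are directed paths of the SSC graph. At $v_2$, (U3) and (C2) give the edge $x_{v_2}\to x_{v_1}$. Thus $x_{v_1}\in F(x)\cap F(x')$. ∎

## 7. Connectivity Analysis for Large Samples

Now let $d\ge3$ and $N\ge d^{10^4d}$. This range includes every fixed dimension. The walks of Section 6 can mix too slowly here, so we use convexity to show that every closure comes close to every location.

Put $n=d-1$ and $G=N^{1/(1000n)}$. Then $G\ge d^{10}$, $G\to\infty$ and $\log^2N=o(G)$. Define $r$ by $\lambda(B(x,r))=G$. Comparing $\sin(\gamma\theta)$ with $\gamma\sin\theta$ gives
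$$(2\gamma/\pi)^n\le\frac{\mu(B(x,\gamma\theta))}{\mu(B(x,\theta))}\le\gamma^n\qquad(\gamma\ge1,\ \gamma\theta\le\pi/2).\tag{11}$$
In particular, $r\le G^{-999}$. Let
$$\rho=2G^8r,\qquad\rho_1=G^{10}r,\qquad\delta=G^{-11n}.$$
A set is *thick* if it occupies at least a fraction $\delta$ of every ball of radius $\rho_1$.

**Lemma 7.1.** *W.o.p., all caps have radius at most $r$, and the following hold for every $x\in X$.*

1. *For every $z\in\mathcal S$, some directed path from $x$ ends in $B(z,\rho)$ and stays in $B(z,\angle(x,z)+\rho)$.*
2. *The set $U(F(x))$ is thick.*

*Proof of Lemma 7.1.* The bound on the radii is Lemma 4.1(a). It implies that all edges have length at most $2r$. Fix a $2r$-net of $\mathcal S$ with at most $N$ points.

Let $z$ belong to the net, and suppose $\theta=\angle(x,z)\ge G^8r$. We show that $x$ reaches a point closer to $z$. Consider the slab
$$\Sigma=\big\{y:\big||\langle y,z\rangle|-\cos\theta\big|\le\eta\big\},\qquad\eta=r\theta/G^5.$$

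We claim that a ball $B(o,r)$ meets $\Sigma$ in mass at most $1/4$. If it meets $\Sigma$ at all, then $\angle(o,z)\ge\theta/2$. By (11), the ball $B(o,r/G)$ has mass at most $3/G$. On a sphere about $o$ with radius between $r/G$ and $r$, the function $\langle y,z\rangle$ is affine in one coordinate $\gamma$ of a uniform unit vector in $\mathbb R^{d-1}$. Its slope is at least $r\theta/(8G)$.

Membership in $\Sigma$ therefore confines $\gamma$ to two intervals of length at most $16G^{-4}$. For $d\ge3$, an interval $I$ has probability at most $\sqrt{d|I|}$. So the mass is at most $(3+8\sqrt d)/G\le1/4$, as claimed.

Explore from $x$ inside $\Sigma$ as in Section 4.2, and let $k=|F\cap\Sigma|$. Lemma 4.1(d) gives $k-1\le k/2+\log^2N$. Thus w.o.p. $k\le G$, simultaneously for all $x$ and all net points $z$. All of $F$ then lies within distance $2Gr$ of $x$.

Choose signs so that $\langle x,y\rangle>0$ on $F$, and project by $y\mapsto y/\langle x,y\rangle$. With these signs, each point of $F\cap\Sigma$ is a positive combination of its basis. Its projection is thus a convex combination of other projected points, and is not an extreme point. Hence $x$ lies in the convex hull of the projections of $F\setminus\Sigma$.

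Taking the inner product with $z$, we find $y\in F\setminus\Sigma$ with
$$|\langle y,z\rangle|\ge\cos\theta\cos(2Gr)\ge\cos\theta-2G^2r^2>\cos\theta-\eta.$$
Since $y\notin\Sigma$, it is closer to $z$ than $x$ is. Iterating this step, and rounding an arbitrary $z$ to the net, proves part 1.

By part 1, every ball $B(z,G^9r)$ contains at least $G/10$ points of $F(x)$. Apply Lemma 4.1(d) to these balls, with $z$ in the net. W.o.p. each of them meets $U(F(x))$ in mass at least one. Every ball of radius $\rho_1$ contains one of them and has mass at most $G^{10n+1}\le1/\delta$. This proves part 2. ∎

The next proof uses the following inequality of Nevai, Erdélyi and Magnus [10, Theorem 1]. If $a\ge-1/2$ and $p_j$ are the orthonormal polynomials for the weight $(1-t^2)^a$ on $[-1,1]$, then
$$(1-t^2)^{a+1/2}p_j(t)^2\le\frac{2e}\pi\big(2+\sqrt2\,|a|\big).$$
Take $a=(d-3)/2$. The weight has integral at most $2$, and the space of harmonics of degree $j$ has dimension at least $(j/d)^{d-2}$. Hence, for $j\ge1$,
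$$P_j(\cos\theta)^2\le4d\Big(\frac d{j\sin\theta}\Big)^{d-2}.\tag{12}$$

**Lemma 7.2.** *Let $V$ be thick. Let $y_1,\dots,y_k$ have mutual distances at least $G^{110}r$, where $k\ge G^{22n}$. For a uniform rotation $g$, the probability that no $gy_i$ lies in $V$ is at most $G^{-10n}$.*

*Proof of Lemma 7.2.* Let $\mathcal P$ be the space of even polynomials of degree at most $\ell=\lfloor1/(5d^2\rho_1)\rfloor$. We first find a function $\psi$ with
$$0\le\psi\le(2/\delta)\mathbf 1_V,\qquad\int\psi P\,d\mu=\int P\,d\mu\quad(P\in\mathcal P).\tag{13}$$

Bernstein's inequality in $L^1$ for trigonometric polynomials shows that each operator $x_i\partial_j-x_j\partial_i$ has norm at most $\ell$ on $\mathcal P\subset L^1(\mu)$. Any $y\in B(x,\rho_1)$ equals $e^\Omega x$ for an antisymmetric matrix $\Omega$ with entries bounded by $\rho_1$. Expand $P(e^\Omega x)$ in words in these operators. For $\operatorname{osc}(x)=\sup_{y\in B(x,\rho_1)}|P(y)-P(x)|$, this gives
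$$\int\operatorname{osc}\,d\mu\le(e^{d^2\rho_1\ell}-1)\|P\|_1\le\tfrac14\|P\|_1.$$

Average the inequality $P_+(x)\le P_+(y)+\operatorname{osc}(x)$ over $y\in V\cap B(x,\rho_1)$, and then integrate in $x$. We get
$$\int P_+\le\delta^{-1}\int_VP_++\tfrac14\|P\|_1.$$
If $\int P\ge0$, then $\|P\|_1\le2\int P_+$. Consequently $\int P\le(2/\delta)\int_VP_+$ for all $P\in\mathcal P$. The right side is the support function of the compact convex set of functionals $P\mapsto\int\psi P$ with $0\le\psi\le(2/\delta)\mathbf 1_V$. So integration against $\mu$ belongs to this set, which is (13).

The function $f=\psi-1$ has only harmonics of degree $j>\ell$, and $\|f\|_2^2\le2/\delta$. For such $j$ and $G^{110}r\le\theta\le\pi/2$, we have $d/(j\sin\theta)\le G^{-99}$. Since $d-2\ge n/2$, inequality (12) gives $|P_j(\cos\theta)|\le G^{-24n}$.

By the Funk–Hecke formula, $|\mathbb Ef(gy_i)f(gy_{i'})|\le G^{-24n}\|f\|_2^2$ for $i\ne i'$. If no $gy_i$ lies in $V$, then every $f(gy_i)$ equals $-1$. The probability of this is at most
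$$\mathbb E\Big(\frac1k\sum_if(gy_i)\Big)^2\le\frac2\delta\Big(\frac1k+G^{-24n}\Big)\le G^{-10n}.\qquad∎$$

**Proposition 3.** *If $d\ge3$ and $N\ge d^{10^4d}$, then w.o.p. any two closures intersect.*

*Proof of Proposition 3.* *Step 1: reaching a fixed thick set.* Fix a thick set $V$. Call the window $B(z,G^{141}r)$ *open* if every point of $X\cap B(z,\rho)$ has a directed path in the window to a point of $V$. We require the closed caps of all nonfinal vertices of the path to lie in the window. By (C1), openness depends only on the points in the window.

There are at least $G^{22n}$ targets in $B(z,G^{140}r)$ with mutual distances at least $2G^{110}r$. On the event of Lemma 7.1, every point of $X\cap B(z,\rho)$ reaches the $\rho$-ball of every target. These paths and their caps stay in the window. The expected number of starting points is at most $G^{9n}$.

Rotate $X$ and $z$ together by an independent uniform rotation. Lemma 7.2 shows that a window with uniformly random center is open with probability at least $1-G^{-n}-o(1)\ge1/2$.

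By (11), there are $J\ge N^{0.8}$ centers with mutual distances at least $4G^{141}r$. For some rotation of this family, the expected number of open windows is at least $J/2$. Disjoint windows are independent. So w.o.p. at least $J/4$ of them are open, uniformly in $V$.

*Step 2: disjoint closures have little overlap.* Add points $x,x'$ to $X$, and let $A=F(x)$ and $A'=F(x')$. It suffices to show that the following event is negligible: $A\cap A'=\emptyset$, and the enlarged configuration satisfies the conclusions of Lemma 7.1.

Apply Lemma 4.1(b) to the explorations from $x$, from $x'$, and from both. If the closures are disjoint, their sizes add. Hence w.o.p., on this event,
$$\lambda\big(U(A)\cap U(A')\big)\le3N^{0.6}.\tag{14}$$

*Step 3: the overlap must be large.* Put $V=U(A')$, which we may assume is thick. Given $X$, sample a Poisson process $H$ of intensity $\lambda$ on $V$. By Lemma 4.1,
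$$\widetilde X=(X\setminus A')\cup H$$
is a Poisson process of intensity $\lambda$, independent of $A'$. By Step 1, w.o.p. it has at least $J/4$ open windows for $V$. Discard the window, if any, that is within distance $2r$ of $x$.

Suppose $A\cap A'=\emptyset$, and consider a remaining open window with center $z$. By Lemma 7.1, $A$ has a point in $B(z,\rho)$. From it, a directed path in the graph of $\widetilde X$ reaches $V$. This path must leave $A$, because $A\setminus\{x\}$ misses $V$. Let $y\to y'$ be its first edge leaving $A$.

The original basis of $y$ lies in $A\setminus\{x\}\subset\widetilde X$, but it is not the basis of $y$ in $\widetilde X$. By (C1), the original cap of $y$ contains a point of $H$. This point is within $2r$ of the window, so different windows give different points. Therefore
$$|H\cap U(A)|\ge N^{0.8}/4-1.$$
Given $X$, the left side is Poisson with mean $\lambda(U(A)\cap V)$. By (14), this event is negligible. ∎

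## 8. Conclusions and Future Work

We proved that the SSC graph of uniformly sampled data has a root with overwhelming probability, uniformly in the dimension. In the noiseless semi-random model with large clusters, false connections are therefore the only asymptotic obstruction to exact clustering, whatever the sampling density. No merging step or additional penalty is needed.

Our argument gives no useful lower bound on the spectral gap of the graph, which would quantify the stability of the spectral clustering step. It also relies on rotation invariance. Extensions to nonuniform densities, and to the Lasso formulation for noisy data, are not covered here.
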